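# How closely the pinball risk determines conditional quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a function with a given excess pinball risk can be from the conditional quantile. Our inequality holds for every distribution and is exact if the inputs have no atoms. It gives a necessary and sufficient condition for the $L_1$-inequality of Steinwart and Christmann. Under their $p$-average assumption we replace their space $L_{p/(p+1)}$ by $L_{2p/(2p+1)}$, which is best possible. We then localize self-calibration to reach the uniform norm. In this norm we find the min–max rates for all $p$-average types $q$ and show that SVMs with Sobolev kernels attain them. A data-dependent regularization parameter loses at most a logarithmic factor.

## 1 Introduction

Consider a distribution P on $X\times\mathbb R$ with conditional distribution functions $F_x(t):=\mathrm P((-\infty,t]\,|\,x)$, and a level $\tau\in(0,1)$. Quantile regression asks for a measurable $f^*$ with $F_x(f^*(x)-)\le\tau\le F_x(f^*(x))$. Such a function minimizes the risk $\mathcal R(f):=\mathbb E_{\mathrm P}L_\tau(y,f(x))$ of the pinball loss $L_\tau(y,t):=\max\{\tau(y-t),(1-\tau)(t-y)\}$. Given an i.i.d. sample $D=((x_i,y_i))_{i\le n}$ and a reproducing kernel Hilbert space $H$, the support vector machine (SVM) estimates $f^*$ by

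$$f_{D,\lambda}:=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^nL_\tau(y_i,f(x_i)).\tag{1}$$

The analysis of such methods usually bounds the excess risk $\mathcal E(f):=\mathcal R(f)-\mathcal R(f^*)$. To draw conclusions about $f^*$ one needs a *self-calibration inequality*

$$\|f-f^*\|_{r}\le c_{\mathrm P}\,\mathcal E(f)^\theta\qquad\text{for all $f$ with sufficiently small }\mathcal E(f),\tag{2}$$

where $\|\cdot\|_r$ is the (quasi-)norm of $L_r(\mathrm P_X)$. Steinwart and Christmann [13, Theorem 2.5] proved (2) with $\theta=1/2$ and $r=p/(p+1)$ for quantiles of $p$-average type. In [14] they introduced a second exponent $q$ and obtained $\theta=1/q$ and $r=pq/(p+1)$, but only for $y$ and $f$ with values in $[-1,1]$. Further sufficient conditions appear in [18] and, for the $\epsilon$-insensitive loss, in [15]. For unbounded responses, Köhler [10] studied when $\mathcal E(f_n)\to0$ implies $L_1$-convergence, without rates.

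Our first goal is to settle (2). We characterize the distributions that satisfy it, and we find all pairs $(r,\theta)$ that the $p$-average assumption allows. It turns out that $r\le 1$ is unavoidable for arbitrary $f$.

Our second goal is to reach $r=\infty$ for the SVM under the same weak noise assumptions. Uniform rates are known for local polynomial quantile estimators under regular conditional densities [4], and for least squares smoothing splines and kernel methods [7, 19]. The recent theory [9] of kernel M-estimators gives $L_2$-rates and, for quantiles, assumes a positive error density. Our bounds need neither conditional densities nor moments, and they allow atoms and gaps.

## 2 Main results

Fix a conditional $\tau$-quantile function $f^*$ and put $\kappa:=\min\{\tau,1-\tau\}$. By Fubini's theorem, compare [13, Proposition 3.2], the excess inner risk is

$$\delta_x(t):=\int L_\tau(y,f^*(x)+t)-L_\tau(y,f^*(x))\,\mathrm P(dy|x)=\int_0^t\big(F_x(f^*(x)+y)-\tau\big)\,dy.\tag{3}$$

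It is convex, non-negative and 1-Lipschitz, and $\delta_x(0)=0$. We use $\mathcal E(f)=\int\delta_x(f(x)-f^*(x))\,d\mathrm P_X(x)$ as the definition of the excess risk, so that no moment is needed. With $F_x^{-1}(t):=\min\{y:F_x(y)\ge t\}$, the *quantile spread* is

$$S_u(x):=F_x^{-1}(\tau+u)-F_x^{-1}(\tau-u),\qquad 0<u<\kappa .$$

**Theorem 2.1** *Let* P *be arbitrary,* $r\in(0,\infty)$ *and* $M\in(0,\infty]$. *Consider measurable* $f$ *with* $|f-f^*|\le M$, *and define*

$$\Phi(u):=\int_X\ \sup_{t\in\mathbb R,\,|t|\le M}\big(u|t|^r-\delta_x(t)\big)\,d\mathrm P_X(x),\qquad u>0.$$

*(i) For all* $\varepsilon>0$ *we have*

$$\sup_{\mathcal E(f)\le\varepsilon}\|f-f^*\|_r^r\ \le\ \inf_{u>0}\frac{\varepsilon+\Phi(u)}u,\tag{4}$$

*with equality if* $\mathrm P_X$ *is atom-free.*

*(ii) Let* $0<\theta<1/r$, *and let* $r\le1$ *or* $M<\infty$. *Then (2) holds if and only if* $\Phi(u)=O(u^{1/(1-r\theta)})$ *as* $u\to0$.

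*(iii) For* $r=1$, $M=\infty$ *and* $u<\kappa$ *we have* $\frac u4\|S_{u/2}\|_1\le\Phi(u)\le u\|S_u\|_1$. *In particular,* $\|f-f^*\|_1\le c_{\mathrm P}\sqrt{\mathcal E(f)}$ *holds for all* $f$ *of small excess risk if and only if* $\|S_u\|_1=O(u)$.

Each of the events $\{y\ge F_x^{-1}(\tau+\kappa/2)\}$ and $\{y\le F_x^{-1}(\tau-\kappa/2)\}$ has conditional probability at least $\kappa/2$. Since $L_\tau(y,t)\ge\kappa|y-t|$, this gives

$$\|S_{\kappa/2}\|_1\le2\kappa^{-2}\,\mathcal R(f^*).\tag{5}$$

**Example 2.2** Let $\mathcal R(f^*)<\infty$ and let every $\mathrm P(\cdot|x)$ be unimodal, with arbitrary location, scale and shape. The derivative of $F_x^{-1}$ first decreases and then increases, so it is at most $4S_{\kappa/2}(x)/\kappa$ on $[\tau-\kappa/4,\tau+\kappa/4]$. By (5), $\|S_u\|_1\le16\kappa^{-3}\mathcal R(f^*)u$ for $u\le\kappa/4$. Choosing $u=\frac14\kappa^{3/2}\sqrt{\mathcal E(f)/\mathcal R(f)}$ in (4) gives an inequality with a universal constant:

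$$\|f-f^*\|_1\le8\kappa^{-3/2}\sqrt{\mathcal R(f)\,\mathcal E(f)}.$$

The next definition contains the assumption of [13], where $q=2$. For unique quantiles it also contains that of [14]: in the notation used there, take $\alpha=2$ and $b=2^{1-q}\gamma$.

**Definition 2.3** *Let* $p\in(0,\infty]$ *and* $q\in[1,\infty)$. *We call* P *of* $p$-*average type* $q$ *if there are* $\alpha>0$ *and* $b:X\to(0,\infty)$ *with* $b^{-1}\in L_p(\mathrm P_X)$ *such that, for almost all* $x$,

$$|F_x(f^*(x)+t)-\tau|\ge b(x)|t|^{q-1},\qquad0<|t|\le\alpha.$$

**Example 2.4** Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables on $(X,\mathrm P_X)$. Let $F_x^{-1}$ be continuous, vanish at $\tau$, and have slope $\xi_j(x)$ at distances from $\tau$ between $2^{-j}$ and $2^{1-j}$. Then $\|S_u\|_1=2u$, so (2) holds with $r=1$ and $\theta=1/2$. However, $\limsup_{u\to0}S_u(x)/u=\infty$ almost surely, so the assumption of [13] fails at almost every $x$.

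We now describe exactly which inequalities follow from Definition 2.3.

**Theorem 2.5** *Let* P *be of* $p$-*average type* $q$. *Let* $k\in[1,\infty]$, *let* $V\in L_k(\mathrm P_X)$ *satisfy* $V\ge1$, *and let* $r,\theta>0$ *satisfy*

$$\theta\le\frac1q,\qquad\frac1r\ge\theta\Big(1+\frac1p\Big)+\frac{1-\theta}k.\tag{6}$$

*Put* $A:=\alpha^{1-q\theta}\|V\|_k^{1-\theta}(q\|b^{-1}\|_p)^\theta$.

*(i) If* $|f-f^*|\le\alpha V$, *then* $\|f-f^*\|_r\le A\,\mathcal E(f)^\theta$.

*(ii) If* $\alpha V\ge2S_{\kappa/2}$ *and* $r\le1$, *then every measurable* $f$ *satisfies*

$$\|f-f^*\|_r^r\le\big(A\,\mathcal E(f)^\theta\big)^r+\big(4\,\mathcal E(f)/\kappa\big)^r.$$

*(iii) Conversely, suppose that a pair* $r,\theta>0$ *satisfies (2) for every* P *of* $p$-*average type* $q$ *with* $\mathcal R(f^*)<\infty$ *and* $S_{\kappa/2}\in L_k(\mathrm P_X)$. *Then* $r\le1$ *and (6) hold.*

In [13] the Bayes risk is implicitly finite, so (5) permits $k=1$. Hence, **under the hypotheses of [13, Theorem 2.5], the square-root inequality holds for $r=2p/(2p+1)$ instead of $p/(p+1)$, and for no larger $r$**. For $V=1$, part (i) recovers [14, Theorem 2.7] for unique quantiles, including its constant.

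Let us turn to the uniform norm. From now on $X\subset\mathbb R^d$ is the closure of a bounded Lipschitz domain. As in the example of [13], $H$ is the Sobolev space $W_2^m(X)$ of integer order $m>d/2$. We use the norm $\|f\|_H^2=\sum_{|\nu|\le m}\int_X|\partial^\nu f|^2dx$.

A *ball* is a set $B=B(z,h):=\{x\in X:|x-z|\le h\}$ with $z\in X$. We attach to it the weight $w_B(x):=(1+|x-z|^2/h^2)^{-d}$ and the quantities

$$\|f\|_B^2:=\sum_{|\nu|\le m}\int_Xw_B|\partial^\nu f|^2dx,\qquad\mu_B:=\int_Xw_B\,d\mathrm P_X,\qquad\Delta_B(\eta):=\min_\pm\int_B\delta_x(\pm\eta)\,d\mathrm P_X(x).$$

Thus $\Delta_B$ is a local self-calibration function. Roughness at scale $h$ is measured by $a(f,h):=h^{m-d/2}\sup_z\|f\|_{B(z,h)}$, which increases with $h$. Finally, $\mathcal B_h$ is a cover of $X$ by balls of radius $h$ whose centers form a maximal $h$-separated set.

**Proposition 2.6** *There are* $C_0\ge 2$ *and* $h_0\in(0,1]$, *depending only on* $X$ *and* $m$, *with the following property. If* $h\le h_0$, $\eta\ge0$, *and* $g\in H$ *satisfies* $\min_Bg\le\eta$ *and* $\max_Bg\ge-\eta$ *for all* $B\in\mathcal B_h$, *then*

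$$\|g\|_\infty\le C_0\big(\eta+a(g,h)\big).$$

*In particular, this holds for* $g=f-f^*\in H$ *whenever* $\mathcal E(f)<\min_{B\in\mathcal B_h}\Delta_B(\eta)$.

The last statement allows the whole excess risk to sit in one ball. The following oracle inequality controls the SVM on each ball separately.

**Theorem 2.7** *There are* $c,C>0$, *depending only on* $X$ *and* $m$, *with the following property. Let* P *be any distribution with* $f^*\in H$, *let* $\lambda,\eta>0$, *and let* $\mathcal B$ *be a finite cover of* $X$ *by balls with radii* $h_B\le h_0$. *Put* $e_B:=\lambda\eta^2h_B^{d-2m}$ *and assume*

$$C\lambda\|f^*\|_B^2\le e_B\le\Delta_B(\eta),\qquad B\in\mathcal B.\tag{7}$$

*Then, with probability at least* $1-\sum_{B\in\mathcal B}\exp\big(1-c\,ne_B^2/(\eta^2\mu_B)\big)$, *we have*

$$\|f_{D,\lambda}-f^*\|_\infty\le2\eta\qquad\text{and}\qquad\lambda\|f_{D,\lambda}\|_B^2\le Ce_B\quad\text{for all }B\in\mathcal B.$$

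To derive rates, fix $p,q,\alpha$ as well as $\rho\in[2,\infty]$ and $R\ge1$. Let $\mathcal P$ consist of all P such that Definition 2.3 holds with $\|b^{-1}\|_p\le R$, $\|f^*\|_{W_\rho^m(X)}\le R$, and $\mathrm P_X$ has a Lebesgue density with values in $[1/R,R]$. Define

$$s:=m-\frac d\rho,\qquad\Gamma:=2s(q-1)+d+\frac{2d}p,\qquad h_n:=\begin{cases}n^{-1/\Gamma}&\text{if }p<\infty,\\(\log n/n)^{1/\Gamma}&\text{if }p=\infty.\end{cases}$$

**Theorem 2.8** *For* $\lambda_n:=h_n^{2m+d/p+s(q-2)}$ *we have*

$$\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{\mathrm P\in\mathcal P}\mathrm P^n\big(\|f_{D,\lambda_n}-f^*\|_\infty>t\,h_n^s\big)=0.$$

*If* $R$ *is sufficiently large, there is a* $c>0$ *such that, with the infimum over all estimators,*

$$\liminf_{n\to\infty}\inf_{\hat f}\sup_{\mathrm P\in\mathcal P}\mathrm P^n\big(\|\hat f-f^*\|_\infty\ge c\,h_n^s\big)>0.$$

For $p=\rho=\infty$ and $q=2$ this is the classical uniform rate, compare [4]. The theorem shows how this rate changes for all other types, and that the logarithm disappears for finite $p$. For example, if $q=\rho=2$ as in [13] and $p<\infty$, the exact uniform rate is $n^{-(2m-d)/(4m+4d/p)}$.

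Since $p$, $q$ and $s$ are usually unknown, we next choose $\lambda$ from the data. Let $\lambda$ range over $\{2^j:j\in\mathbb Z,\ |j|\le\log^2n\}$, and let $h$ range over the set $\mathcal H_n$ of integer powers of 2 in $[n^{-1/d},h_0]$. Write $n_B$ for the number of $x_i$ in $B$. Let $\hat\eta(\lambda,h)\in[0,\infty]$ be the infimum of all $\eta\ge0$ such that, for every $B\in\mathcal B_h$,

$$\begin{aligned}\#\{i:x_i\in B,\ y_i\le f_{D,\lambda}(x_i)+\eta\}&>\tau n_B+\sqrt{n_B\log n},\\ \#\{i:x_i\in B,\ y_i\ge f_{D,\lambda}(x_i)-\eta\}&>(1-\tau)n_B+\sqrt{n_B\log n}.\end{aligned}\tag{8}$$

Put $W(\lambda,h):=\hat\eta(\lambda,h)+a(f_{D,\lambda},h)$, and let $(\hat\lambda,\hat h)$ minimize

$$T(\lambda,h):=W(\lambda,h)+\max_{\lambda',\ h'\le h}\big(\|f_{D,\lambda}-f_{D,\lambda'}\|_\infty-C_0W(\lambda',h')\big)_+.$$

This rule uses no information about P.

**Theorem 2.9** *Let* $f^*\in H$, *and let* $\mathrm P_X$ *have a density with values in* $[1/R,R]$. *There are* $C',C$, *depending only on* $X,m,R$, *with the following property. Let* $h\in\mathcal H_n$, $\eta\in[n^{-m},1]$ *and* $u:=C'\sqrt{\log n/(nh^d)}$. *Assume* $a(f^*,h)\le\eta$ *and, for all* $B\in\mathcal B_h$,

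$$\mathrm P\big(y\le f^*(x)+\eta\,\big|\,x\in B\big)\ge\tau+u,\qquad\mathrm P\big(y\ge f^*(x)-\eta\,\big|\,x\in B\big)\ge1-\tau+u.\tag{9}$$

*Then* $\|f_{D,\hat\lambda}-f^*\|_\infty\le C\eta$ *with probability at least* $1-C/n$. *In particular,* $f_{D,\hat\lambda}$ *attains the rate* $(\log n/n)^{s/\Gamma}$ *on all classes* $\mathcal P$ *simultaneously.*

Condition (9) involves only the residuals pooled over a ball, so no type is required. On the other hand, our SVM results do need $f^*\in H$ and the stated Sobolev norm. We have not computed $C_0$ and $h_0$ numerically, and we do not know whether adaptation must cost a logarithm when $p<\infty$.

Finally, consider the $\epsilon$-insensitive loss $L^\epsilon(y,t):=\max\{0,|y-t|-\epsilon\}$. Let $\mathrm P^\epsilon$ be the law of $(x,y+\epsilon\sigma)$, where $\sigma$ is an independent symmetric sign.

**Corollary 2.10** *For arbitrary* $X$, *the excess* $L^\epsilon$-*risk under* P *is twice the excess* $L_{1/2}$-*risk under* $\mathrm P^\epsilon$. *Hence Theorems 2.1 and 2.5, applied to* $\mathrm P^\epsilon$, *describe its self-calibration. If each* $\mathrm P(\cdot|x)$ *is symmetric about* $f^*(x)$, *then* $f^*$ *is a conditional median of* $\mathrm P^\epsilon$. *In this case the inequality of Definition 2.3 holds for* $\mathrm P^\epsilon$ *as soon as* $\mathrm P(|y-f^*(x)-\epsilon|<t\,|\,x)\ge2b(x)t^{q-1}$ *for* $0<t\le\alpha$.

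## 3 Proofs

Several of our tools are borrowed. Theorem 2.1 combines Lagrange multipliers with Lyapunov's convexity theorem, as in [2]. Its part (iii) rests on the conjugacy of integrated distribution and quantile functions [11]. Lemma 3.1 adapts the twisted quadratic forms of Davies [5], and Proposition 2.6 is a local sampling inequality in the spirit of [17]. The rule for $\hat\lambda$ combines multiscale sign counts, see [6], with the selection principle of Goldenshluger and Lepski [8]. The constants $c,C$ may change from line to line.

***Proof of Theorem 2.1:*** (i) Integrating $u|g(x)|^r\le\delta_x(g(x))+\sup_t(u|t|^r-\delta_x(t))$ for $g=f-f^*$ gives (4). Call $g$ *admissible* if it is bounded and measurable with $|g|\le M$. Then

$$\Phi(u)=\sup_{g\text{ admissible}}\big(u\|g\|_r^r-\mathcal E(f^*+g)\big).\tag{10}$$

Indeed, take a dense sequence $t_1=0,t_2,\dots$ in $\{|t|\le M\}$. Let $g_j(x)$ be the first maximizer of $u|t|^r-\delta_x(t)$ among $t_1,\dots,t_j$, and apply monotone convergence.

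Now let $\mathrm P_X$ be atom-free, and let $\omega(\varepsilon)$ be the supremum of $\|g\|_r^r$ over admissible $g$ with $\mathcal E(f^*+g)\le\varepsilon$. By Lyapunov's theorem, an atom-free $\mathbb R^4$-valued measure has convex range. So, for admissible $g_0,g_1$ and $t\in[0,1]$, some set carries the fraction $t$ of each of the four integrals of $|g_i|^r$ and $\delta_x(g_i(x))$. Using $g_1$ on this set and $g_0$ elsewhere shows that the non-decreasing function $\omega$ is concave.

If $\omega(\varepsilon)=\infty$, equality in (4) is clear. Otherwise $\omega$ has a supergradient $\beta\ge0$ at $\varepsilon$. For $\beta'>\beta$, every admissible $g$ satisfies $\|g\|_r^r-\beta'\mathcal E(f^*+g)\le\omega(\varepsilon)-\beta\varepsilon$. By (10) with $u=1/\beta'$, the right side of (4) is at most $\omega(\varepsilon)+(\beta'-\beta)\varepsilon$. Let $\beta'\downarrow\beta$.

(ii) For sufficiency take $u=\varepsilon^{1-r\theta}$ in (4) and let $\varepsilon\downarrow\mathcal E(f)$. Conversely, assume (2) for $\mathcal E(f)\le\varepsilon_0$, and let $g$ be admissible with $\varepsilon:=\mathcal E(f^*+g)>\varepsilon_0$. We claim that $\|g\|_r^r\le C\varepsilon$. This is obvious if $M<\infty$. If $r\le1$, convexity gives $\mathcal E(f^*+\varepsilon_0g/\varepsilon)\le\varepsilon_0$, so $\|g\|_r^r\le C(\varepsilon/\varepsilon_0)^r\le C\varepsilon/\varepsilon_0$. For small $u$, such $g$ therefore do not contribute to (10), and

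$$\Phi(u)\le\sup_{\varepsilon\ge0}\big(uc_{\mathrm P}^r\varepsilon^{r\theta}-\varepsilon\big)=Cu^{1/(1-r\theta)}.$$

(iii) Note that $F_x^{-1}(\tau-u)\le f^*(x)\le F_x^{-1}(\tau+u)$. For $t\ge0$, (3) gives

$$ut-\delta_x(t)=\int_0^t\big(\tau+u-F_x(f^*(x)+y)\big)\,dy.$$

The integrand is at most $u$. It is at least $u/2$ while $f^*(x)+y<F_x^{-1}(\tau+u/2)$, and non-positive once $f^*(x)+y\ge F_x^{-1}(\tau+u)$. The same reasoning applies for $t\le0$. Hence $\frac u4S_{u/2}(x)\le\sup_t(u|t|-\delta_x(t))\le uS_u(x)$. Integrate and use (ii). ∎

In the counterexamples below, $U_t$ denotes the distribution that is symmetric about $t$ and satisfies $U_t([t-y,t+y])=(y/\alpha)^{q-1}$ for $0<y\le\alpha$. For $q=1$ it is a point mass.

***Proof of Theorem 2.5:*** (i) For $0<|y|\le\alpha V(x)$, monotonicity of $F_x$ gives $|F_x(f^*(x)+y)-\tau|\ge b(x)(|y|/V(x))^{q-1}$. Suppressing $x$, we obtain for $|t|\le\alpha V$ that

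$$\delta_x(t)\ge\frac{b\alpha^qV}q\Big(\frac{|t|}{\alpha V}\Big)^q\ge\frac{b\alpha^qV}q\Big(\frac{|t|}{\alpha V}\Big)^{1/\theta}.$$

Equivalently, $|t|\le\alpha^{1-q\theta}V^{1-\theta}(qb^{-1}\delta_x(t))^\theta$. Now apply Hölder's inequality with the exponents $k/(1-\theta)$, $p/\theta$ and $1/\theta$.

(ii) For $|y|>S_{\kappa/2}(x)$ we have $|F_x(f^*(x)+y)-\tau|\ge\kappa/2$. Thus $\delta_x(t)\ge\kappa|t|/4$ for $|t|>\alpha V(x)$. The part of $f-f^*$ on $\{|f-f^*|>\alpha V\}$ therefore has $L_1$-norm, and hence $L_r$-norm, at most $4\mathcal E(f)/\kappa$. The other part is covered by (i).

(iii) Let $\mathrm P_X$ be uniform on $(0,1)$. For $\vartheta\in(0,1)$ put $\beta(x):=\kappa x^{\vartheta/p}$ and $G(x):=2\alpha x^{-\vartheta/k}$. Let $\mathrm P(\cdot|x)$ be $\beta(x)U_0$ plus the masses $\tau-\beta(x)/2$ at $-G(x)$ and $1-\tau-\beta(x)/2$ at $G(x)$. Then $f^*=0$, and P is of $p$-average type $q$ with $b=\beta\alpha^{1-q}/2$. Since $|y|\le G\in L_k$, the other assumptions hold as well.

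We insert three functions into (2) and let $t\to0$.

- The function $f=(\varepsilon/t)\mathbf 1_{(0,t)}$ has $\mathcal E(f)\le\varepsilon$ and $\|f\|_r=\varepsilon t^{1/r-1}$. Hence $r\le1$.
- The constant $f=t$ has $\mathcal E(f)=ct^q$. Hence $\theta\le1/q$.
- The function $f=G\mathbf 1_{(t,2t)}$ has $\mathcal E(f)\le Ct^{1+\vartheta/p-\vartheta/k}\to0$ and $\|f\|_r\ge ct^{1/r-\vartheta/k}$. Hence $1/r\ge\theta(1+\vartheta/p)+(1-\theta)\vartheta/k$.

Letting $\vartheta\uparrow1$ gives (6). ∎

For the uniform bounds we recall two facts, where $L_2$ refers to Lebesgue measure on $X$. First, by [1, Theorems 5.2 and 5.8], all $G\in H$ and $0\le j\le m$ satisfy

$$\|G\|_{W_2^j}\le C\|G\|_H^{j/m}\|G\|_{L_2}^{1-j/m},\qquad\|G\|_\infty\le C\|G\|_H^{d/2m}\|G\|_{L_2}^{1-d/2m}.\tag{11}$$

Second, Stein's extension operator from $X$ to $\mathbb R^d$ is bounded both on $W_2^m$ and on $L_\infty$ [12, Chapter VI].

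**Lemma 3.1** *Let* $\ell\in(0,1]$, $v(x):=(1+|x-z|^2/\ell^2)^{-d/2}$ *and* $\|f\|_v^2:=\sum_{|\nu|\le m}\|v\,\partial^\nu f\|_{L_2}^2$. *There is a* $C_1=C_1(X,m)$ *such that, for* $f,g\in H$ *with* $\|g\|_\infty\le M$ *and for* $\zeta:=M\ell^{d/2-m}$,

$$\big|\,\|g\|_v-\|vg\|_H\big|\le\tfrac14\|vg\|_H+C_1\zeta,\tag{12}$$

$$2\langle f+g,v^2g\rangle_H\ge\|vg\|_H^2-C_1\big(\zeta^2+\|f\|_v^2\big).\tag{13}$$

***Proof:*** Put $G:=vg$. Define tuples of $L_2$-functions, indexed by $|\nu|\le m$, by

$$\mathbf G_\nu:=\partial^\nu G,\quad\mathbf F_\nu:=v\,\partial^\nu f,\quad\mathbf R_\nu:=v\,\partial^\nu(v^{-1}G)-\partial^\nu G,\quad\mathbf R'_\nu:=v^{-1}\partial^\nu(vG)-\partial^\nu G.$$

We have $|\partial^\nu v^{\pm1}|\le C\ell^{-|\nu|}v^{\pm1}$ and $\|G\|_{L_2}\le CM\ell^{d/2}$. Leibniz' rule, (11) and Young's inequality thus yield

$$\|\mathbf R\|+\|\mathbf R'\|\le C\sum_{j<m}\ell^{j-m}\|G\|_{W_2^j}\le\tfrac14\|G\|_H+C\ell^{-m}\|G\|_{L_2}\le\tfrac14\|G\|_H+C\zeta.$$

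Since $\|g\|_v=\|\mathbf G+\mathbf R\|$, this proves (12). With $t:=\|\mathbf R\|+\|\mathbf R'\|+\|\mathbf F\|$ we further have

$$\langle f+g,v^2g\rangle_H=\langle\mathbf G+\mathbf R+\mathbf F,\mathbf G+\mathbf R'\rangle\ge\|G\|_H^2-t\|G\|_H-t^2\ge\tfrac34\|G\|_H^2-2t^2.$$

Now (13) follows from $2t^2\le\frac14\|G\|_H^2+4(C\zeta+\|f\|_v)^2$. ∎

**Lemma 3.2** *There is a* $c_0=c_0(X,m)>0$ *with the following property. Let* $B$ *be a ball of radius* $h$ *on which* $v\ge3/4$, *and let* $g\in H$ *satisfy* $|g(x_0)|=\|g\|_\infty=:M$ *for some* $x_0\in B$. *If* $\|vg\|_H\le c_0Mh^{d/2-m}$, *then* $g\ge M/2$ *throughout* $B$ *or* $g\le-M/2$ *throughout* $B$.

***Proof:*** Assume $g(x_0)=M$, and let $G$ be the Stein extension of $vg$. For $t\ge2$ put $c_0:=t^{d/2-m}$ and consider $\xi\mapsto G(x_0+th\xi)$ on the unit ball of $\mathbb R^d$. This function and its derivatives of order $m$ have $L_2$-norms at most $CM$, with $C$ independent of $t$. Since $m-d/2\ge1/2$, Sobolev's embedding bounds its Hölder constant of order $1/4$ by $CM$. Hence $|G(x)-G(x_0)|\le CM(2/t)^{1/4}\le M/4$ on $B$, once $t$ is fixed large enough. So $vg\ge M/2$ on $B$, and $v\le1$ gives the claim. ∎

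Put $\gamma:=\min\{4c_0^2,1/2\}$. Because $2m>d$, we can fix $K\ge1$ with

$$(1+K^{-2})^{-d/2}\ge3/4,\qquad C_1K^{d/2-m}\le c_0/4,\qquad4C_1K^{d-2m}\le\gamma/4.\tag{14}$$

Let $h_0:=1/K$. For a ball $B=B(z,h)$ with $h\le h_0$, we always use the function $v$ with center $z$ and $\ell:=Kh$. Then $v\ge3/4$ on $B$, and $w_B\le v^2\le K^{2d}w_B$ on $X$.

***Proof of Proposition 2.6:*** Suppose that $M:=\|g\|_\infty>2\eta$, and let $M$ be attained in $B\in\mathcal B_h$. The conclusion of Lemma 3.2 fails, so $\|vg\|_H>c_0Mh^{d/2-m}$. By (12) and (14), $K^d\|g\|_B\ge\|g\|_v\ge\frac12c_0Mh^{d/2-m}$. Thus $C_0:=2K^d/c_0$ works. For the last statement, note that $g>\eta$ on $B$, or $g<-\eta$ on $B$, implies $\mathcal E(f)\ge\Delta_B(\eta)$. ∎

***Proof of Theorem 2.7:*** Put $M:=2\eta$. Let $f^*+g$ minimize the objective in (1) under the closed convex constraint $\|g\|_\infty\le M$. If $\|g\|_\infty<M$, then $f^*+g$ is a local minimizer in $H$, and by convexity it equals $f_{D,\lambda}$. We show that this happens with the stated probability.

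*Step 1: a local inequality.* Fix $B\in\mathcal B$ with radius $h$. For $g'\in H$ write

$$\varphi_{g'}(x,y):=v(x)^2\big(L_\tau(y,f^*(x)+g'(x))-L_\tau(y,f^*(x))\big),\qquad J(g'):=\lambda\|vg'\|_H^2+\mathbb E_D\varphi_{g'},$$

where $\mathbb E_D$ is the empirical mean. For $t\in(0,1)$, the function $(1-tv^2)g$ satisfies the constraint. By convexity of the loss, replacing $g$ by it changes the empirical risk by at most $-t\,\mathbb E_D\varphi_g$. Minimality of $g$ and $t\downarrow0$ give

$$2\lambda\langle f^*+g,v^2g\rangle_H+\mathbb E_D\varphi_g\le0.$$

If the constant in (7) is at least $4C_1K^{2d}/\gamma$, then (13) and (14) yield

$$J(g)\le4C_1K^{d-2m}e_B+C_1K^{2d}\lambda\|f^*\|_B^2\le\gamma e_B/2.$$

*Step 2: the constraint is inactive on $B$.* Define $\varrho:=c_0Mh^{d/2-m}$ and

$$\mathcal G:=\{g'\in H:\|g'\|_\infty\le M,\ \|vg'\|_H\le\varrho\},\qquad Z_B:=\sup_{g'\in\mathcal G}|\mathbb E_D\varphi_{g'}-\mathbb E_{\mathrm P}\varphi_{g'}|.$$

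Suppose that $Z_B<\gamma e_B/2$. Let $t\in(0,1]$ be maximal with $tg\in\mathcal G$. Since $J$ is convex and $J(0)=0$, we have $J(tg)\le\gamma e_B/2$. Therefore

$$\lambda\|tvg\|_H^2+\int v(x)^2\,\delta_x(tg(x))\,d\mathrm P_X(x)<\gamma e_B.\tag{15}$$

As $\gamma e_B\le\lambda\varrho^2$, this forces $\|tvg\|_H<\varrho$, and so $t=1$. If $|g|$ took the value $M$ in $B$, Lemma 3.2 would make the integral in (15) at least $\frac9{16}\Delta_B(\eta)\ge\gamma e_B$, a contradiction. Hence $|g|<M$ on $B$. Moreover, (7) and (12) give $\|f^*+g\|_B\le\|f^*\|_B+\|g\|_v\le C\eta h^{d/2-m}$. Both assertions thus hold if $Z_B<\gamma e_B/2$ for all $B\in\mathcal B$.

*Step 3: concentration.* Equip $H$ with the Hilbert norm $\|G\|_*^2:=\ell^{2m}\|G\|_H^2+\|G\|_{L_2}^2$. By (11), the representers $k_x$ of the point evaluations satisfy $\|k_x\|_*\le C\ell^{-d/2}$. Also $\|vg'\|_*\le C\eta\ell^{d/2}$ on $\mathcal G$. For fixed $(x,y)$, the value $\varphi_{g'}(x,y)$ is a 1-Lipschitz function of $v(x)^2g'(x)$ that vanishes at $0$. Symmetrization with random signs $\sigma_i$ and the contraction inequality [20, Theorem 4.12] each cost a factor 2, so

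$$\mathbb EZ_B\le4\,\mathbb E\sup_{g'\in\mathcal G}\Big|\Big\langle vg',\frac1n\sum_i\sigma_iv(x_i)k_{x_i}\Big\rangle_*\Big|\le C\eta\sqrt{\mu_B/n}.$$

Talagrand's inequality [3] concerns a separable class of centered functions bounded by $U$, with variances at most $\sigma^2$. It states that the supremum $Z$ of their absolute empirical means satisfies $Z\le2\mathbb EZ+\sigma\sqrt{2\varsigma/n}+2U\varsigma/n$ with probability at least $1-e^{-\varsigma}$. Here $|\varphi_{g'}|\le Mv^2$, so for $\varsigma\ge1$ we obtain

$$Z_B\le C\eta\big(\sqrt{\mu_B\varsigma/n}+\varsigma/n\big).$$

Take $\varsigma:=c\,ne_B^2/(\eta^2\mu_B)$. Since $e_B\le\Delta_B(\eta)\le\eta\mathrm P_X(B)\le2^d\eta\mu_B$, the right side is at most $C(\sqrt c+c)e_B$. For small $c$ this is less than $\gamma e_B/2$. Hence $\mathrm P^n(Z_B\ge\gamma e_B/2)\le e^{1-\varsigma}$, which is trivially true for $\varsigma<1$ as well. A union bound completes the proof. ∎

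For $\mathrm P\in\mathcal P$ and a ball $B$ of radius $h\le h_0$, both $\mathrm P_X(B)$ and $\mu_B$ are of order $h^d$. Hölder's inequality further gives

$$a(f^*,h)\le Ch^s,\qquad\int_Bb\,d\mathrm P_X\ge\frac{\mathrm P_X(B)^{1+1/p}}{\|\mathbf 1_Bb^{-1}\|_p}.\tag{16}$$

***Proof of Theorem 2.8:*** *Upper bound.* Let $h\le h_0$ and $\eta\le\alpha$. The cover $\mathcal B_h$ has at most $Ch^{-d}$ centers $z_j$, and the balls $B(z_j,2h)$ have bounded overlap. Order them so that $\|\mathbf 1_{B(z_j,2h)}b^{-1}\|_p$ is non-increasing. This norm is then at most $Cj^{-1/p}$.

Cover $B(z_j,h)$ by at most $C(h/r_j)^d$ balls with centers in $B(z_j,h)$ and radius $r_j:=hj^{-1/(2mp+d)}$. Let $\mathcal B$ be the collection of all these balls. By (3) and (16), those of index $j$ satisfy

$$\Delta_B(\eta)\ge q^{-1}\eta^q\int_Bb\,d\mathrm P_X\ge c_1\eta^qr_j^{d+d/p}j^{1/p}=c_1\eta^qh^{2m+d/p}r_j^{d-2m},$$

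where $c_1>0$ depends only on $X$ and $\mathcal P$. The second inequality in (7) therefore holds if $\lambda=c_1\eta^{q-2}h^{2m+d/p}$.

Given $t\ge1$, we achieve $\lambda=\lambda_n$ by choosing

$$\eta:=th_n^s,\qquad h:=h_n(c_1t^{q-2})^{-1/(2m+d/p)}.$$

For large $n$ we indeed have $\eta\le\alpha$ and $h\le h_0$. Since $s\le m$ and $q\ge1$, we have $\eta/h^s\ge c\sqrt t$. By (16), the first inequality in (7) thus holds for all large $t$. Furthermore,

$$\frac{ne_B^2}{\eta^2\mu_B}\ge c\,n\eta^{2q-2}h^{d+2d/p}\Big(\frac h{r_j}\Big)^{4m-d}\ge c\,t^\chi\,nh_n^\Gamma\Big(\frac h{r_j}\Big)^{4m-d},$$

where $\chi:=(q-1)(2-\omega)+\omega$ and $\omega:=\frac{d+2d/p}{2m+d/p}$. Since $\omega\in(0,2)$, we have $\chi>0$. Theorem 2.7 now gives

$$\mathrm P^n\big(\|f_{D,\lambda_n}-f^*\|_\infty>2th_n^s\big)\le C\sum_{j\le Ch^{-d}}\Big(\frac h{r_j}\Big)^d\exp\Big(-c\,t^\chi nh_n^\Gamma\Big(\frac h{r_j}\Big)^{4m-d}\Big).$$

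If $p=\infty$, the right side is at most $Ch^{-d}n^{-ct^\chi}$. Since $h^{-d}=O(n)$, it tends to $0$ with $n$ for large $t$. If $p<\infty$, then $nh_n^\Gamma=1$ and $h/r_j$ is a positive power of $j$. The sum is then bounded by a convergent series that is independent of $n$ and tends to $0$ as $t\to\infty$.

*Lower bound.* Let $\mathrm P_X$ be uniform and $h:=c'h_n$ with $c'\in(0,1]$. Choose $N$ disjoint Euclidean balls $B_j\subset X$ with centers $z_j$ and radius $h$, where $N=1$ if $p<\infty$ and $N\ge ch^{-d}$ if $p=\infty$. Take a smooth $\psi:\mathbb R^d\to[0,1]$ supported in the unit ball with $\psi(0)=1$. Put $f_0:=0$ and $f_j:=h^s\psi((\cdot-z_j)/h)$. These functions are bounded in $W_\rho^m$ and have mutual uniform distance $h^s$. For large $n$, their sum $\phi$ is at most $\alpha$.

Let $\beta:=\frac\kappa4h^{d/p}$ on $\bigcup_jB_j$ and $\beta:=\frac\kappa4$ elsewhere. Let $\sigma:=\frac\beta2(\phi/\alpha)^{q-1}\mathbf 1_{\{\phi>0\}}$. Suppressing $x$, define $Q^\pm$ as $\beta(U_0+U_\phi)$ plus the masses

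$$\tau-\beta\pm\sigma\ \text{ at }-2\alpha,\qquad1-\tau-\beta\mp\sigma\ \text{ at }2\alpha.$$

The $Q^+$-mass to the left of $0$, counting half of a possible atom at $0$, equals $\tau$. The same holds for $Q^-$ at $\phi$. Thus $0$ and $\phi$ are the respective $\tau$-quantiles, and the inequality of Definition 2.3 holds with $b=\beta\alpha^{1-q}/2$. Our choice of $\beta$ and $N$ ensures $\|b^{-1}\|_p\le C$.

Let $\mathrm P_0$ use $Q^+$ everywhere, and let $\mathrm P_j$ use $Q^-$ on $B_j$ and $Q^+$ elsewhere. For large $R$, each $\mathrm P_j$ lies in $\mathcal P$ and has quantile function $f_j$. The two displayed masses are at least $\kappa/2$, so $\chi^2(Q^-,Q^+)\le16\sigma^2/\kappa$. Consequently,

$$\mathrm{KL}(\mathrm P_j^n,\mathrm P_0^n)\le Cnh^\Gamma.$$

For $p<\infty$ this is a constant $C$, and every test between the two hypotheses has maximal error probability at least $e^{-C}/4$ [16, Theorem 2.2]. For $p=\infty$, small $c'$ and large $n$, it is at most $\frac1{10}\log N$. Then every test between the $N+1$ hypotheses has maximal error probability bounded away from $0$ [16, Theorem 2.5]. An estimator with error below $h^s/2$ identifies the hypothesis, and the claim follows. ∎

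***Proof of Theorem 2.9:*** We may assume that $n$ is large. The covers $\mathcal B_h$, $h\in\mathcal H_n$, contain at most $Cn$ balls in total. Apply Hoeffding's inequality conditionally on the inputs. With probability at least $1-C/n$, each of these balls contains at most $\tau n_B+\sqrt{n_B\log n}$ samples with $y_i<f^*(x_i)$, and at most $(1-\tau)n_B+\sqrt{n_B\log n}$ samples with $y_i>f^*(x_i)$.

On this event, whenever (8) holds for some value of $\eta$, the function $f_{D,\lambda}-f^*$ satisfies the hypothesis of Proposition 2.6 with that value. Hence all pairs $(\lambda',h')$ satisfy

$$\|f_{D,\lambda'}-f^*\|_\infty\le C_0\big(W(\lambda',h')+a(f^*,h')\big).\tag{17}$$

Fix $\lambda$ and put $U:=W(\lambda,h)+a(f^*,h)$. By (17) and the monotonicity of $a(f^*,\cdot)$,

$$T(\hat\lambda,\hat h)\le T(\lambda,h)\le(1+2C_0)U.$$

If $\hat h\le h$, apply (17) to $(\hat\lambda,\hat h)$ and use $W\le T$. If $\hat h>h$, use $\|f_{D,\hat\lambda}-f_{D,\lambda}\|_\infty\le T(\hat\lambda,\hat h)+C_0W(\lambda,h)$ and apply (17) to $(\lambda,h)$. In both cases $\|f_{D,\hat\lambda}-f^*\|_\infty\le CU$. It remains to find a $\lambda$ with $W(\lambda,h)\le C\eta$.

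Let $\eta'\ge2\eta$ be a constant multiple of $\eta$. Since $a(f^*,h)\le\eta$, we can choose the multiple so that the first inequality in (7) holds for $\eta'$ and $\mathcal B_h$. By (3) and (9),

$$\Delta_B(\eta')\ge u(\eta'-\eta)\mathrm P_X(B)\ge c_2u\eta'h^d.$$

The number $c_2uh^{2m}/\eta'$ lies between two fixed powers of $n$. So the grid contains a $\lambda$ for which $\lambda\eta'^2h^{d-2m}$ lies between $\frac12c_2u\eta'h^d$ and $c_2u\eta'h^d$. Theorem 2.7 applies, and its failure probability is at most $Ch^{-d}\exp(-cnu^2h^d)\le C/n$ for large $C'$. Weights whose centers are at most $h$ apart differ by a factor of at most $3^d$. We conclude that $\|f_{D,\lambda}-f^*\|_\infty\le2\eta'$ and $a(f_{D,\lambda},h)\le C\eta$.

Next, (9) implies $u\le1$, that is, $nh^d\ge C'^2\log n$. For large $C'$, Chernoff's bound shows that with probability at least $1-C/n$ all $B\in\mathcal B_h$ satisfy $n_B\ge n\mathrm P_X(B)/2$, and hence $un_B>2\sqrt{n_B\log n}$. For each $B$, apply Hoeffding's inequality conditionally on which samples fall into $B$. By (9), with probability at least $1-C/n$ the inequalities (8) hold with $f^*$ in place of $f_{D,\lambda}$. Therefore $\hat\eta(\lambda,h)\le\eta+2\eta'$, as required.

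Finally, let $\mathrm P\in\mathcal P$, and let $\eta\le\alpha$ be a sufficiently large multiple of $h^s$. By (16), $a(f^*,h)\le\eta$, and the probabilities in (9) exceed $\tau$ and $1-\tau$ by at least $ch^{s(q-1)+d/p}$. This is at least $u$ if $h\in\mathcal H_n$ is a sufficiently large multiple of $(\log n/n)^{1/\Gamma}$. ∎

***Proof of Corollary 2.10:*** The first assertion follows from the identity $L^\epsilon(y,t)=L_{1/2}(y-\epsilon,t)+L_{1/2}(y+\epsilon,t)-\epsilon$. The conditional distribution function of $\mathrm P^\epsilon$ is $F_x^\epsilon(t)=\frac12(F_x(t-\epsilon)+F_x(t+\epsilon))$. Under symmetry, $\mathrm P^\epsilon(\cdot|x)$ is symmetric about $f^*(x)$, and for $t>0$ this formula gives

$$|F_x^\epsilon(f^*(x)\pm t)-\tfrac12|\ge\tfrac12\,\mathrm P\big(|y-f^*(x)-\epsilon|<t\,\big|\,x\big).\qquad∎$$
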